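\documentclass{article}
\usepackage{geometry, amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A sharp threshold for inverting filters without flat factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
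A blurred image does not determine the original, but some entries of the original may be known in advance. We consider complex arrays of side $n$ in any dimension $d\ge2$, blurred by a fixed filter each of whose irreducible factors has a $d$-dimensional Newton polytope, and reveal each entry with probability $\lambda/n$. We prove that recovery has a sharp and discontinuous threshold at the Cheeger constant of the unit cube for the perimeter defined by the Newton polytope. Below the threshold, a vanishing fraction of the entries is determined. Above it, the determined entries fill a deterministic convex body, with $o(n^d)$ exceptions. For discrete harmonic functions on a square, the threshold is $(2+\sqrt2)n$ random values, and the region that appears there is a regular octagon.
\end{abstract}

\section{Introduction}

Linear filters are the standard model of blur in photographs, volumetric scans, and video. A filter replaces an array by its weighted sums over the translates of a window, and some information is lost on the way. Recovering the array therefore takes further knowledge, the simplest kind being the values of some of its entries.

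Fix $d\ge2$ and let $I_n=\{0,\dots,n-1\}^d$. An \textit{array} is a function $X\colon I_n\to\CC$. A \textit{filter} is a nonzero Laurent polynomial $f=\sum_p f_px^p$ in $x=(x_1,\dots,x_d)$ with complex coefficients, and its \textit{Newton polytope} $P$ is the convex hull of $\supp f=\{p:f_p\ne0\}$. The \textit{scan} of $X$ consists of the numbers
\[ \sigma_f(X)_u=\sum_p f_pX_{u+p}\qquad(u+\supp f\subseteq I_n). \]
A position $v$ is \textit{determined} by a set $S\subseteq I_n$ if any two arrays that have the same scan and agree on $S$ also agree at $v$. We write $\cl(S)$ for the set of determined positions. The \textit{rank} $\rho(S)$ is the dimension of the restriction of $\ker\sigma_f$ to $S$. Values prescribed on $S$ are consistent with a given scan exactly when they satisfy $|S|-\rho(S)$ independent linear conditions, and their completion is then unique exactly when $\cl(S)=I_n$.

The filter $(1+x_1)(1+x_2)$ is the \textit{collapsing sum}, whose powers are the binomial Gaussian filters \cite{dillon-blur}. Dillon \cite{dillon} solved its completion problem by regarding $S$ as a bipartite graph on the rows and columns: the cycles give the consistency conditions, and uniqueness amounts to connectivity. He also observed that the size of $S$ says little in the worst case, since $2n-1$ entries may suffice while $n^2-n$ may not. This suggests looking at typical sets of entries, and doing so for filters that come with no graph.

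\begin{question}\label{q}
How many randomly placed entries are needed to recover an array from its scan, and which part of the array do they recover?
\end{question}

The answer depends on how $f$ factors. Monomials are units, so they do not count as factors.

\begin{definition}
An irreducible factor of $f$ is \textit{flat} if its Newton polytope lies in a hyperplane. A filter is \textit{solid} if it is not a monomial and has no flat factor.
\end{definition}

The discrete Laplacian is solid in every dimension, and so is any product of solid filters. By Bertini's theorem, generic weights on a window that does not lie in a hyperplane give a solid filter. The collapsing sum is not solid, and we will see that it behaves quite differently.

Let $\Omega=[0,1]^d$ and $h_P(\xi)=\max_{p\in P}\langle p,\xi\rangle$. For a convex body $K$ with volume $|K|$ and outer unit normal $\nu$, set
\[ \per(K)=\int_{\partial K}h_P(\nu), \]
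and let $\per(\varnothing)=0$. This is $d$ times the mixed volume of $K,\dots,K,P$, so it is nonnegative, monotone, continuous, and unchanged by translating $K$ or $P$ \cite{schneider}. Define
\begin{equation}\label{eq:Phi}
 \lambda_c=\min_K\frac{\per(K)}{|K|}
 \qquad\text{and}\qquad
 \Phi(\lambda)=\min_K\big(\per(K)+\lambda|\Omega\setminus K|\big),
\end{equation}
where $K$ ranges over the convex bodies in $\Omega$ and, in the second minimum, may also be empty. The number $\lambda_c$ is an anisotropic \textit{Cheeger constant} of the cube. Our main theorem answers Question~\ref{q} for all solid filters in all dimensions.

\begin{theorem}\label{thm:main}
Let $f$ be a solid filter in $d\ge2$ variables, fix $\lambda>0$, and let $S$ contain each position of $I_n$ independently with probability $\lambda/n$. The following hold as $n\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The ratio $\rho(S)/n^{d-1}$ converges in probability to $\Phi(\lambda)$.
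\item If $\lambda<\lambda_c$, then $\E|\cl(S)|=o(n^d)$.
\item If $\lambda>\lambda_c$, then a unique convex body $K_\lambda$ attains $\Phi(\lambda)$, and the symmetric difference of $\cl(S)$ and $nK_\lambda\cap I_n$ has expected size $o(n^d)$. Moreover, $|K_\lambda|\ge(d/\lambda_c)^d|P|$.
\end{enumerate}
\end{theorem}

The last inequality shows that the determined fraction of the array jumps at $\lambda_c$. In the plane, everything can be written down.

\begin{corollary}\label{cor:plane}
Let $f$ be a solid filter in two variables whose Newton polygon has width $a$ and height $b$. Then $\lambda_c$ is the larger root of
\[ (\lambda-a)(\lambda-b)=|P|. \]
For $\lambda>\lambda_c$, the body $K_\lambda$ is the union of the translates of $P/\lambda$ that lie in $\Omega$.
\end{corollary}

The jump has a deterministic cause: a well-spread set of positive density, however small that density is, has almost full rank. To state this, call $f$ \textit{aperiodic} if $f(x)$ and $f(\tau_1x_1,\dots,\tau_dx_d)$ are coprime whenever $\tau_1,\dots,\tau_d$ are roots of unity, not all $1$. By a \textit{cube of side $L$} we mean a translate of $Q_L=[0,L)^d$ in $\R^d$. Rank extends to all bounded sets of lattice points (see Section~\ref{sec:rank}).

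\begin{theorem}\label{thm:dense}
Let $f$ be solid and aperiodic, and let $\delta,\eps>0$. There is a $\theta>0$ for which the following holds whenever $N$ is large. If $Q$ is a cube of side $N$, and $F\subseteq Q\cap\Z^d$ has at least $\delta L^d$ points in every subcube of side $L\ge\theta N$, then $\rho(F)\ge\rho(Q)-\eps N^{d-1}$.
\end{theorem}

Earlier work on inverting scans mostly restricts the values of the entries. Frosini and Nivat \cite{frosini-nivat} reconstruct binary matrices from rectangular scans, and Babenko \cite{babenko} studies entries with upper bounds. Flat factors also govern the finite-valued planar configurations of Kari and Szabados \cite{kari-szabados}. The closest published results that we know for unrestricted values are the unique continuation theorems of Buhovsky, Logunov, Malinnikova, and Sodin \cite{blms} and of Bou-Rabee, Cooperman, and Ganguly \cite{bcg}. These show that a planar discrete harmonic function is determined in a ball by its values on any $1-\eps$ portion of a larger ball. Theorem~\ref{thm:main} concerns random sets of density $O(1/n)$. A comparable jump was found by Linial and Peled \cite{linial-peled} for the shadow of a random simplicial complex, by methods that rely on a locally tree-like structure.

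Section~\ref{sec:rank} translates the problem into algebra, and Section~\ref{sec:dense} proves Theorem~\ref{thm:dense}. Section~\ref{sec:convex} builds independent sets of positions from the solutions of an elliptic equation. The two ingredients are combined in Section~\ref{sec:random}.

\section{Rank of a set of positions}\label{sec:rank}

Let $A=\CC[x_1^{\pm1},\dots,x_d^{\pm1}]$ and $R=A/(f)$. For a bounded set $T\subseteq\R^d$, let $V(T)$ be the span in $R$ of the monomials $x^v$ with $v\in T\cap\Z^d$.

The Newton polytope of a product is the sum of the Newton polytopes of its factors. Hence, if $T$ is convex, the multiples of $f$ supported in $T$ have as a basis the translates $x^uf$ supported in $T$, and
\begin{equation}\label{eq:convex-rank}
 \dim V(T)=|T\cap\Z^d|-|\{u\in\Z^d:u+P\subseteq T\}|.
\end{equation}

\begin{lemma}
For $S\subseteq I_n$, we have $\rho(S)=\dim V(S)$ and $\cl(S)=\{v\in I_n:x^v\in V(S)\}$.
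\end{lemma}
\begin{proof}
Regard an array $X$ as the linear functional $x^v\mapsto X_v$ on polynomials supported in $I_n$. Its scan is zero exactly when it kills every $x^uf$ supported in $I_n$. By the preceding paragraph, $\ker\sigma_f$ is therefore the dual space of $V(I_n)$. Both claims follow.
\end{proof}

Accordingly, we put $\rho(T)=\dim V(T)$ for every bounded $T$, and write $\rho_f$ when the filter needs naming. A set of lattice points is \textit{independent} if its rank equals its size. For subspaces $U,W$ of $R$, let
\[ \dim(U\mid W)=\dim\big((U+W)/W\big),\qquad \rho(T\mid T')=\dim\big(V(T)\mid V(T')\big). \]
The first quantity is subadditive in $U$ and decreasing in $W$. It satisfies $\dim(U\mid W)\le\dim(U\mid U')+\dim(U'\mid W)$, and it cannot increase when both spaces are multiplied by an element of $R$.

Let $a(f)$ be the sum of the widths of $P$ in the $d$ coordinate directions. Note that $a(fg)=a(f)+a(g)$.

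\begin{lemma}\label{lem:cubes}
Let $f$ be any filter.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A cube $Q$ of side $L\ge1$ has rank $a(f)L^{d-1}+O(L^{d-2})$, and its rank is at most $a(f)(L+1)^{d-1}$.
\item The space $V(Q)$ is spanned by the positions of $Q$ within distance $\operatorname{diam}P$ of its boundary.
\item For every convex body $K$, we have $\rho(nK)\le(\per(K)+o(1))n^{d-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P$ has widths $a_i$, then by \eqref{eq:convex-rank} an $L_1\times\dots\times L_d$ box of lattice points has rank $\prod L_i-\prod\max(L_i-a_i,0)$. This gives (a). Any position farther than $\operatorname{diam}P$ from the boundary is the lexicographically largest term of a translate of $f$ supported in $Q$, so (b) follows by induction along the lexicographic order.

For (c), we may assume that $0\in\supp f$ and, by approximating from outside, that $K$ is a rational polytope. By \eqref{eq:convex-rank}, the rank counts the lattice points $u\in nK$ with $u+P\not\subseteq nK$. Each of these lies in one of the $h_P(m)$ lattice hyperplanes nearest to some facet, where $m$ is the primitive outer normal of that facet. If the facet of $K$ has area $\alpha$, each such hyperplane contains $(\alpha/|m|+o(1))n^{d-1}$ lattice points of $nK$. Summing over the facets proves (c).
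\end{proof}

Every solid filter becomes aperiodic on a suitable sublattice. We write $\tau x$ and $x^M$ for coordinatewise products and powers.

\begin{lemma}\label{lem:sublattice}
If $f$ is solid, there are an integer $M\ge1$ and a solid aperiodic filter $\tilde f$ such that $\rho_f(t+MT)=\rho_{\tilde f}(T)$ for every $t\in\Z^d$ and every finite $T\subseteq\Z^d$.
\end{lemma}
\begin{proof}
Let $q$ be an irreducible factor of $f$. If $q(\tau x)$ is a scalar multiple of $q(x)$, then $\tau^{p-p'}=1$ for all $p,p'\in\supp q$. These differences generate a subgroup of finite index in $\Z^d$, so there are finitely many such $\tau$. It follows that the set $\mathcal T$ of all $\tau\in(\CC^*)^d$ for which $f(\tau x)$ and $f(x)$ have a common factor is finite. Choose $M$ so that $\tau^M=1$ for every $\tau\in\mathcal T$ of finite order.

The least common multiple of the polynomials $f(\zeta x)$ with $\zeta^M=1$ is preserved up to a scalar by each substitution $x\mapsto\zeta x$. After multiplication by a monomial, it therefore has the form $\tilde f(x^M)$. A polynomial $g(x^M)$ is divisible by $f$ if and only if $g$ is divisible by $\tilde f$, which proves the rank identity. If $r$ is an irreducible factor of $\tilde f$, then $r(x^M)$ is a product of polynomials $q(\zeta x)$, so $\tilde f$ is solid.

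Finally, suppose that $\tilde\tau$ has finite order and that $\tilde f(\tilde\tau x)$ and $\tilde f(x)$ have a common factor. Choose $\tau$ with $\tau^M=\tilde\tau$. Then $f(\zeta\tau x)$ and $f(\zeta'x)$ have a common factor for some $\zeta,\zeta'$ with $\zeta^M=\zeta'^M=1$. Thus $\zeta\tau/\zeta'$ is an element of $\mathcal T$ of finite order, and so $\tilde\tau=1$.
\end{proof}

\section{Dense sets of positions}\label{sec:dense}

The derivations $\partial_j=x_j\,\partial/\partial x_j$ never enlarge the support of a polynomial. A dense set supports a multiple of a high power of $f$, and the derivatives of that multiple will provide a large and well-structured subspace of $R$. To identify the subspace, we need to know that the logarithmic Gauss map \cite{kapranov} of each factor is dominant. The proof is the classical argument for degenerate Gauss maps \cite{griffiths-harris}.

\begin{lemma}\label{lem:gauss}
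Let $q$ be irreducible and not flat. In the fraction field of $A/(q)$, the element $\partial_dq$ is nonzero, and the ratios $s_j=\partial_jq/\partial_dq$ for $1\le j<d$ are algebraically independent over $\CC$.
\end{lemma}
\begin{proof}
If $q$ divided $\partial_dq$, the quotient would be constant, and $q$ would be flat. So near a general point, the hypersurface $Z=\{q=0\}\subseteq(\CC^*)^d$ is a graph $t_d=G(t_1,\dots,t_{d-1})$ in the coordinates $t_j=\log x_j$, with $\nabla G=-(s_1,\dots,s_{d-1})$.

Suppose that the $s_j$ are dependent. Then the Hessian of $G$ is singular everywhere, and we may assume that it has constant rank. Since the Hessian is symmetric, its kernel is the annihilator of the tangent space to the image of $\nabla G$. The kernel is therefore constant along each fiber of $\nabla G$, so the fibers are pieces of affine subspaces of positive dimension.

Consequently, every point $z$ of an open subset of $Z$ lies on a curve $\{z\exp(tv):t\in\CC\}\subseteq Z$ with $v\neq0$. The Zariski closure of this curve is $zH$ for a subtorus $H$ of positive dimension. There are countably many subtori, and each set $\{z:zH\subseteq Z\}$ is Zariski closed. By the Baire category theorem, one of these sets is all of $Z$. Then $q(\tau x)$ is a scalar multiple of $q$ for infinitely many $\tau$, which we ruled out in the proof of Lemma~\ref{lem:sublattice}.
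\end{proof}

\begin{lemma}\label{lem:blob}
Let $f$ be solid and aperiodic, and let $\delta>0$. There is a $c\in(0,1)$ with the following property for all large $L$. If $F$ consists of at least $\delta L^d$ lattice points in a cube of side $L$, then some nonzero $\gamma\in R$ satisfies
\[ \gamma\,V(Q_{cL})\subseteq V(F). \]
\end{lemma}
\begin{proof}
Write $f=\prod q_i^{m_i}$ with distinct irreducible factors $q_i$, and let $q=\prod q_i$. Let $\mathcal K$ be the product of the fraction fields of the rings $A/(q_i)$. Division by $f/q$ identifies the ideal $J=(f/q)R$ with the $A$-module $A/(q)\subseteq\mathcal K$. The element $s_j=\partial_jq/\partial_dq$ of $\mathcal K$ has components $\partial_jq_i/\partial_dq_i$. By Lemma~\ref{lem:gauss}, $\mathcal K$ is a product of finite extensions of the field $\mathbb F=\CC(s_1,\dots,s_{d-1})$. Let $D$ be its dimension over $\mathbb F$.

We first find a basis of $\mathcal K$ that appears many times in $F$. There are $D$ homomorphisms $\iota$ of $\mathbb F$-algebras from $\mathcal K$ to the algebraic closure of $\mathbb F$, and each is determined by the point $\iota(x)$. If $\iota\ne\iota'$, then $\tau=\iota(x)/\iota'(x)$ does not have finite order. Indeed, otherwise $\tau\in(\CC^*)^d$, and both $f(x)$ and $f(\tau x)$ lie in the kernel of $\iota'$ on $A$. That kernel is one of the ideals $(q_i)$, contrary to aperiodicity. Thus the vectors $v\in\Z^d$ for which $\iota(x^v)/\iota'(x^v)$ is a root of unity form a subgroup of rank less than $d$. Fix a nonzero $v$ outside all these subgroups. For every $m\ge1$, the element $y=x^{mv}$ has $D$ distinct images, so $1,y,\dots,y^{D-1}$ is a basis of $\mathcal K$ over $\mathbb F$.

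By Szemer\'edi's theorem \cite{szemeredi}, there is an $m_0$ such that every subset of $\{1,\dots,m_0\}$ of density at least $\delta/2$ contains a $D$-term arithmetic progression. Divide all but $O(L^{d-1})$ points of the cube into progressions of length $m_0$ and difference $v$. The set $F$ has density at least $\delta/2$ in at least a $\delta/3$ fraction of them. Hence, for some $m\le m_0$, the set
\[ F'=\{u:u+tmv\in F\text{ for }0\le t<D\} \]
has at least $\delta'L^d$ elements, where $\delta'>0$ depends only on $f$ and $\delta$. Put $y=x^{mv}$, and let $W_k\subseteq\mathcal K$ be the $\CC$-span of the elements $y^ts^\alpha$ with $0\le t<D$ and $|\alpha|\le k$.

Next we place a multiple of $W_k$ inside $V(F)$. By Lemma~\ref{lem:cubes}(a), we have $\rho_{f^k}(F')\le k\,a(f)(L+1)^{d-1}$. So $F'$ supports a nonzero multiple $g$ of $f^{k_0}$, where $k_0=\lfloor c'L\rfloor$ and $c'>0$ depends only on $f$ and $\delta$. Write
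\[ g=(f/q)\,q^kg_1\qquad\text{with }q\nmid g_1, \]
and note that $k\ge k_0$. For a multi-index $\alpha$ with $|\alpha|=k$, the derivative $\partial^\alpha g$ is divisible by $f/q$, and the product rule gives
\[ \frac{\partial^\alpha g}{f/q}\equiv\frac{(m_i-1+k)!}{(m_i-1)!}\;g_1\prod_{j=1}^d(\partial_jq)^{\alpha_j}\pmod{q_i}. \]
As an element of $J\subseteq\mathcal K$, therefore, $\partial^\alpha g$ equals $\gamma_0s_1^{\alpha_1}\cdots s_{d-1}^{\alpha_{d-1}}$, where $\gamma_0\neq0$ does not depend on $\alpha$. Each polynomial $y^t\partial^\alpha g$ with $0\le t<D$ is supported on $F$. It follows that $\gamma_0W_k\subseteq V(F)\cap J$.

Finally, express the elements $x_jy^t$ in the basis $1,\dots,y^{D-1}$, and let $b\in\CC[s_1,\dots,s_{d-1}]$ be a common denominator. There is an integer $C\ge1$ such that multiplication by any of $b,bx_1,\dots,bx_d$ maps $W_l$ into $W_{l+C}$ for every $l$. Since $m\le m_0$, we can take $C$ to depend only on $f$ and $\delta$. With $l=\lfloor k_0/(Cd)\rfloor$, we obtain $b^{dl}x^u\in W_k$ for all $u\in\{0,\dots,l\}^d$. As $b$ is a unit of $\mathcal K$, the element $\gamma=\gamma_0b^{dl}\in J$ is nonzero, and it has the required property.
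\end{proof}

The subspace in Lemma~\ref{lem:blob} accounts for only a small part of the rank of the cube. Its merit is that short translations hardly move it. We exploit this by applying the lemma at many scales.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We use induction on the number of irreducible factors of $f$, counted with multiplicity. Every proper divisor of $f$ is either solid and aperiodic or a monomial, and for a monomial all ranks are zero. In this proof, the constants in $O(\cdot)$ depend only on $f$. We will choose a small $\beta>0$ and large integers $t$ and $G$, in this order. The number $\theta$ is then taken small enough to justify each use of Lemma~\ref{lem:blob} and of the inductive hypothesis, and $N$ is taken large.

For $1\le i\le t$, divide $Q$ into cubes of side $\ell_i=N/G^i$, and let $\mathcal C_i$ consist of those that touch the boundary of $Q$. Then $|\mathcal C_i|\,\ell_i^{d-1}\le2dN^{d-1}$, and these cubes span $V(Q)$ by Lemma~\ref{lem:cubes}(b). For each $C=z+Q_{\ell_i}$ in $\mathcal C_i$, apply Lemma~\ref{lem:blob} to $F\cap(z+Q_{\beta\ell_i})$ to obtain a nonzero element $\gamma_C\in V(z+Q_{\beta\ell_i})$. Define
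\[ U_i=\sum_{C\in\mathcal C_i}\gamma_CV(Q_{c\beta\ell_i})\subseteq V(F)
 \qquad\text{and}\qquad
 U_i^+=\sum_{C\in\mathcal C_i}\gamma_CV(Q_{(1-\beta)\ell_i}). \]

We claim that, for every $i$,
\begin{equation}\label{eq:claim1}
 \dim\big(V(Q)\mid V(F)+U_i^+\big)=O(\beta N^{d-1}).
\end{equation}
Fix $C\in\mathcal C_i$, and let $b$ be the greatest common divisor of $f$ and a representative of $\gamma_C$. It is a proper divisor of $f$. The space $\gamma_CV(Q_{(1-\beta)\ell_i})$ lies in $V(C)$ and in the kernel of $R\to A/(b)$. Its dimension is $\rho_{f/b}(Q_{(1-\beta)\ell_i})$, because the annihilator of $\gamma_C$ is generated by $f/b$. By induction, the image of $V(F\cap C)$ in $A/(b)$ has dimension at least $\rho_b(C)-\beta\ell_i^{d-1}$. So the sum of $V(F\cap C)$ and $\gamma_CV(Q_{(1-\beta)\ell_i})$ has dimension at least
\[ \big(a(f/b)+a(b)-O(\beta)\big)\ell_i^{d-1}=\rho(C)-O(\beta\ell_i^{d-1}). \]
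Summing the deficits over $\mathcal C_i$ proves \eqref{eq:claim1}.

It remains to find an $i$ for which $U_i^+$ is nearly contained in $V(F)$. The spaces $E_i=U_1+\dots+U_{i-1}$ form a chain in $V(F)$, so some $i\le t$ satisfies
\[ \dim(U_i\mid E_i)=O(N^{d-1}/t). \]
Let $u$ be a lattice point of $Q_{\ell_i}$. For $j<i$ we have $\ell_i\le\ell_j/G$, so Lemma~\ref{lem:cubes}(a) gives
\[ \dim(x^uU_j\mid U_j)\le|\mathcal C_j|\,\big(\rho(Q_{c\beta\ell_j+\ell_i})-\rho(Q_{c\beta\ell_j})\big)=O(N^{d-1}/G). \]
Therefore
\[ \dim(x^uU_i\mid E_i)\le\dim(x^uU_i\mid x^uE_i)+\dim(x^uE_i\mid E_i)=O\Big(\frac1t+\frac tG\Big)N^{d-1}. \]
The space $U_i^+$ is contained in a sum of at most $(2/(c\beta))^d$ such translates $x^uU_i$, and this number depends on neither $t$ nor $G$. Taking $t$ large and then $G$ large gives $\dim(U_i^+\mid V(F))\le\beta N^{d-1}$. Together with \eqref{eq:claim1}, this shows that $\rho(Q\mid F)=O(\beta N^{d-1})$, which is at most $\eps N^{d-1}$ when $\beta$ is small.
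\end{proof}

\section{Independent sets from convex functions}\label{sec:convex}

Lower bounds on rank will come from a random independent set whose density we can control. Throughout this section, $f$ is solid. Let $\eta$ be a centered Gaussian vector in $\R^d$ with covariance $\omega^2I$. For $p\in\supp f$, let $\pi_p(\xi)$ be the probability that $p$ maximizes $\langle\xi+\eta,\cdot\rangle$ on $\supp f$. The functions $\pi_p$ are smooth. So is the convex function $\varphi(\xi)=\E\,h_P(\xi+\eta)$, all of whose derivatives of positive order are bounded, and
\[ \nabla\varphi(\xi)=\sum_p\pi_p(\xi)\,p\in P. \]

\begin{definition}
The \textit{density} of a convex $C^2$ function $\psi\colon\R^d\to\R$, for a given $\omega>0$, is
\[ w=\dv\big(\nabla\varphi(\nabla\psi)\big). \]
\end{definition}

By the divergence theorem, $\int_Kw\le\per(K)$ for every convex body $K$. Hence every density satisfies
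\begin{equation}\label{eq:weak-duality}
 \int_\Omega\min(w,\lambda)\le\Phi(\lambda).
\end{equation}

The next lemma explains the name. It selects a leading term in each translate of $f$, in the spirit of Canny and Emiris \cite{canny-emiris}.

\begin{lemma}\label{lem:basis}
Let $w$ be the density of $\psi$. There are random independent sets $B_n\subseteq I_n$ and a constant $C$ such that, for every cube $Q\subseteq[0,1)^d$ of side $r$,
\[ \E|B_n\cap nQ|=\Big(\int_Qw+o(1)\Big)n^{d-1}
 \qquad\text{and}\qquad
 \Pr(B_n\cap nQ\neq\varnothing)\le Cr+o(1). \]
\end{lemma}
\begin{proof}
The convex function $H(v)=n\psi(v/n)+\langle\eta,v\rangle$ is almost surely injective on $\Z^d$. For $u\in\Z^d$, let $p(u)$ be the element $p\in\supp f$ that maximizes $H(u+p)$. The map $u\mapsto u+p(u)$ is injective. Indeed, if $v=u+p(u)=u'+p(u')$ with $u\ne u'$, then $H(v)$ exceeds the values of $H$ at both points $v\pm(p(u)-p(u'))$, contradicting convexity.

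Let $B_n$ be the set of positions in $I_n$ outside the image of this map. Given a nonzero $g\in A$, choose $u\in\supp g$ to maximize $H(u+p(u))$. The monomial $x^{u+p(u)}$ occurs in no other $x^{u'}f$ with $u'\in\supp g$, so it survives in $gf$. Thus $B_n$ supports no nonzero multiple of $f$, which means that it is independent.

For $u$ within a bounded distance of $I_n$, we have
\begin{equation}\label{eq:taylor}
 H(u+p)-H(u)=\langle\nabla\psi(u/n)+\eta,\,p\rangle+O(1/n).
\end{equation}
It follows that $\Pr(p(u)=p)=\Pi_p(u/n)+O(1/n)$, where $\Pi_p=\pi_p\circ\nabla\psi$. By injectivity,
\[ \E|B_n\cap nQ|=\sum_p\sum_{u\in\Z^d}\Pr(p(u)=p)\,\big(1_{nQ}(u)-1_{nQ}(u+p)\big). \]
Only $O(n^{d-1})$ terms are nonzero. Up to an error $o(n^{d-1})$, the sum is therefore
\[ \sum_p\sum_{v\in nQ\cap\Z^d}\Big(\Pi_p\Big(\frac vn\Big)-\Pi_p\Big(\frac{v-p}n\Big)\Big)
 =\Big(\int_Q\sum_p\langle p,\nabla\Pi_p\rangle+o(1)\Big)n^{d-1}, \]
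and the integrand is $w$.

If $p(u)$ is constant on the lattice points of $nQ-\supp f$, then $B_n$ misses $nQ$. By \eqref{eq:taylor}, this happens unless $|\langle\nabla\psi(z)+\eta,p-p'\rangle|=O(r+1/n)$ for some distinct $p,p'\in\supp f$, where $z$ is the center of $Q$. That event has probability $O(r+1/n)$.
\end{proof}

We now show that \eqref{eq:weak-duality} is nearly attained. The method of solving an elliptic equation and studying its level sets comes from the theory of convex calibrable sets \cite{acc,caselles-chambolle,ccmn}, and the convexity argument is Korevaar's \cite{korevaar}. We give the details because $P$ need not be symmetric and we need the particular smoothing $\varphi$.

\begin{lemma}\label{lem:pde}
Let $g\colon\R^d\to\R$ be smooth and convex, with bounded derivatives of every positive order, and let $\tau>0$. There is a convex $C^2$ function $\psi\ge g$ with $|\nabla\psi|\le\sup|\nabla g|$ whose density $w$ satisfies
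\begin{equation}\label{eq:pde}
 \psi=g+w+\tau\Delta\psi.
\end{equation}
\end{lemma}
\begin{proof}
Put $Y(\xi)=\nabla\varphi(\xi)+\tau\xi$, so that \eqref{eq:pde} reads $\psi-g=\dv Y(\nabla\psi)$. The matrix $DY$ is symmetric, bounded, Lipschitz, and at least $\tau I$. On a ball, we obtain a weak solution by minimizing
\[ \int\Big(\varphi(\nabla\psi)+\frac\tau2|\nabla\psi|^2+\frac12(\psi-g)^2\Big) \]
with boundary values $g$. Since $0\le\dv Y(\nabla g)\le C$ for some constant $C$, the comparison principle gives $g\le\psi\le g+C$. The interior De Giorgi--Nash and Schauder estimates \cite[Chapters 6, 8, and 13]{gilbarg-trudinger} then bound the $C^{1,\alpha}$ norm of $\nabla\psi$ on unit balls away from the boundary, uniformly in their location. Letting the radius grow, we obtain a $C^2$ solution on $\R^d$ with $g\le\psi\le g+C$ and with bounded Hessian.

To prove convexity, write $m=(y+z)/2$ and consider
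\[ \Xi(y,z)=2\psi(m)-\psi(y)-\psi(z)\le2C. \]
For $t>0$, the function $\Xi(y,z)-t\sqrt{1+|y|^2}-t\sqrt{1+|z|^2}$ attains a maximum. At that point, the gradients of $\psi$ at $y$, $z$, and $m$ differ by $O(t)$. Moving $y$ and $z$ by a common vector shows that
\[ \mathcal H=2D^2\psi(m)-D^2\psi(y)-D^2\psi(z)\le O(t)\,I. \]
The equation and the convexity of $g$ now give
\[ \Xi(y,z)=2g(m)-g(y)-g(z)+\tr\big(DY(\nabla\psi(m))\,\mathcal H\big)+O(t)\le O(t). \]
Letting $t\to0$ shows that $\Xi\le0$ everywhere, so $\psi$ is convex. A convex function at bounded distance from $g$ has slopes at most $\sup|\nabla g|$.
\end{proof}

\begin{lemma}\label{lem:calibration}
Given $\Lambda,\eps>0$, there are an $\omega>0$ and a convex $C^2$ function $\psi$ whose density satisfies $\int_\Omega|\psi-w|\le\eps$ and
\[ \int_\Omega\min(w,\lambda)\ge\Phi(\lambda)-\eps\qquad\text{for }0\le\lambda\le\Lambda. \]
\end{lemma}
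\begin{proof}
Let $\kappa\in(0,1)$ and $\Omega^+=[-\kappa,1+\kappa]^d$. Choose $g\ge0$ as in Lemma~\ref{lem:pde} so that $g=0$ on $\Omega$ and $g>\Lambda+1$ outside $\Omega^+$. (A sum of functions of one variable will do.) Let $\psi$ be the resulting solution. By \eqref{eq:pde}, we have $\psi\ge w$ everywhere, and
\begin{equation}\label{eq:psi-w}
 \int_\Omega|\psi-w|=\tau\int_\Omega\Delta\psi\le2d\,\tau\sup|\nabla g|\le\kappa
\end{equation}
if $\tau$ is small.

For $\mu\le\Lambda+1$, the convex set $U_\mu=\{\psi\le\mu\}$ lies in $\Omega^+$. The definition of $\varphi$ gives $\langle\nabla\varphi(\xi),\xi\rangle\ge h_P(\xi)-O(\omega)$, with a constant depending only on $f$. By the divergence theorem and the coarea formula,
\[ \int_0^{\Lambda+1}\Big(\per(U_\mu)-\int_{U_\mu}w\Big)d\mu
 =\int_{U_{\Lambda+1}}\Big(h_P(\nabla\psi)-\langle\nabla\varphi(\nabla\psi),\nabla\psi\rangle\Big)=O(\omega), \]
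and the integrand on the left is nonnegative. If $\omega$ is small, then for every $\lambda\in[0,\Lambda]$ there is a $\mu\in[\lambda,\lambda+\kappa]$, different from $\min\psi$, with $\int_{U_\mu}w\ge\per(U_\mu)-\kappa$. For this $\mu$,
\begin{align*}
 \int_\Omega\min(\psi,\mu)
 &\ge\int_{U_\mu}\psi-\mu|\Omega^+\setminus\Omega|+\mu|\Omega\setminus U_\mu|\\
 &\ge\per(U_\mu)+\mu|\Omega\setminus U_\mu|-O(\kappa)\ \ge\ \Phi(\lambda)-O(\kappa),
\end{align*}
with constants depending only on $d$ and $\Lambda$. The last step compares $U_\mu$ with $U_\mu\cap\Omega$, or with the empty set if that intersection has no interior. Replacing $\mu$ by $\lambda$ and $\psi$ by $w$ on the left costs at most $2\kappa$, by \eqref{eq:psi-w}. Taking $\kappa$ small finishes the proof.
\end{proof}

\begin{corollary}\label{cor:smooth}
The concave function $\Phi$ is differentiable at every positive $\lambda\neq\lambda_c$.
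\end{corollary}
\begin{proof}
For $\lambda\le\lambda_c$, we have $\Phi(\lambda)=\lambda$. For $\lambda>\lambda_c$, we have $\Phi(\lambda)<\lambda$, so $\Phi'(\lambda)<1$ wherever the derivative exists. By Lemma~\ref{lem:calibration} and \eqref{eq:weak-duality}, there are convex functions $\psi_k$ for which the concave functions $\lambda\mapsto\int_\Omega\min(\psi_k,\lambda)$ converge to $\Phi$. Taking right derivatives gives
\[ |\Omega\cap\{\psi_k\le\lambda\}|\longrightarrow1-\Phi'(\lambda) \]
at each point where $\Phi$ is differentiable. By the Brunn--Minkowski inequality, the $d$th root of the left side is concave where it is positive. So $(1-\Phi')^{1/d}$ is concave on a dense subset of $(\lambda_c,\infty)$, and $\Phi'$ has no jump in that interval.
\end{proof}

\section{Completion of random partial arrays}\label{sec:random}

Write $S_\lambda$ for the random set in Theorem~\ref{thm:main}. For a bounded set $T$, let
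\[ \Phi_n(\lambda;T)=\frac{\E\,\rho(S_\lambda\cup T)}{n^{d-1}},\qquad\Phi_n(\lambda)=\Phi_n(\lambda;\varnothing). \]
We continue to use $\cl$ for the set of positions of $I_n$ whose monomials lie in the span. The following identity is familiar from erasure codes \cite{mmu} and random complexes \cite{linial-peled}.

\begin{lemma}\label{lem:derivative}
For any filter, the function $\Phi_n(\,\cdot\,;T)$ is concave and $1$-Lipschitz on $[0,n)$, with
\[ \Phi_n'(\lambda;T)=\frac{\E\,|I_n\setminus\cl(S_\lambda\cup T)|}{(1-\lambda/n)\,n^d}. \]
The variance of $\rho(S_\lambda\cup T)$ is at most $\lambda n^{d-1}$.
\end{lemma}
\begin{proof}
Adding $v$ to a set raises its rank by $1$ if $v$ is outside the closure, and by $0$ otherwise. Hence the derivative is $n^{-d}\sum_{v\in I_n}\Pr\big(v\notin\cl((S_\lambda\setminus\{v\})\cup T)\big)$. This lies in $[0,1]$, is nonincreasing in $\lambda$, and equals the stated expression. The variance bound is the Efron--Stein inequality.
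\end{proof}

Theorem~\ref{thm:dense} lets us pass from the random closure to a region that does not depend on the sample. For $r=2^{-k}$, let $Q(z,r)$ be the dyadic cube of side $r$ that contains $z$.

\begin{lemma}\label{lem:absorb}
Let $f$ be solid and fix $\lambda>0$. Suppose that $\E|\cl(S_\lambda)|/n^d\to\alpha$ along a sequence of values of $n$. Then, along a subsequence, the limit
\[ e(Q)=\lim\frac{\E\,\rho(nQ\mid S_\lambda)}{n^{d-1}} \]
exists for every dyadic cube $Q\subseteq[0,1)^d$, and $e(Q(z,r))=o(r^{d-1})$ as $r\to0$ for all $z$ in a set of measure at least $\alpha$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which the limits exist, and take $M$ and $\tilde f$ from Lemma~\ref{lem:sublattice}. For each dyadic $Q$ and each coset $\Gamma$ of $M\Z^d$, the variable $\rho(nQ\cap\Gamma\mid S_\lambda)$ has standard deviation $o(n^{d-1})$ by Lemma~\ref{lem:derivative}. Also, a random variable with values in $[0,1]$ is at least its mean minus $\eps$ with probability at least $\eps$. A diagonal argument therefore provides deterministic sets $S^n\subseteq I_n$ such that $F_n=\cl(S^n)$ has at least $(\alpha-o(1))n^d$ elements and
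\begin{equation}\label{eq:typical}
 \rho(nQ\cap\Gamma\mid S^n)=\E\,\rho(nQ\cap\Gamma\mid S_\lambda)+o(n^{d-1})
\end{equation}
for every $Q$ and $\Gamma$.

Along a further subsequence, the measures that put mass $n^{-d}$ at each point of $(F_n\cap\Gamma)/n$ converge weakly to measures with densities $m_\Gamma\le M^{-d}$. Because the limits are absolutely continuous, the masses of all cubes converge uniformly. The function $\sum_\Gamma m_\Gamma$ is at most $1$ and has integral at least $\alpha$. So the points $z\in[0,1)^d$ that are Lebesgue points of some $m_\Gamma$ with $m_\Gamma(z)>0$ form a set of measure at least $\alpha$.

Fix such a $z$ and $\Gamma$, and let $\eps>0$. Take $\theta$ from Theorem~\ref{thm:dense} for the filter $\tilde f$, with $\delta=M^dm_\Gamma(z)/2$. If $r$ is small, then $m_\Gamma$ has average at least $\frac34m_\Gamma(z)$ on every subcube of $Q=Q(z,r)$ of side at least $\theta r$. After $\Gamma$ is rescaled to $\Z^d$, the theorem applies to $F_n\cap nQ\cap\Gamma$ for all large $n$. Since $V(F_n)=V(S^n)$, it combines with \eqref{eq:typical} to give
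\[ \E\,\rho(nQ\cap\Gamma\mid S_\lambda)\le(\eps r^{d-1}+o(1))n^{d-1}. \]

The same bound holds for every other coset $\Gamma+t$. Indeed, $S_\lambda$ and $S_\lambda+t$ can be coupled to differ in $O(n^{d-2})$ positions on average, so the bound holds for $(nQ\cap\Gamma)+t$. This set and $nQ\cap(\Gamma+t)$ lie in a common cube of side $rn+O(1)$. By Lemma~\ref{lem:cubes}(a) for $\tilde f$, the second has rank $O(n^{d-2})$ modulo the first. Summing over the cosets gives $e(Q)\le M^d\eps r^{d-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K\subseteq\Omega$ be a convex body or the empty set. Since $\rho(S_\lambda\cup nK)\le\rho(nK)+|S_\lambda\setminus nK|$, Lemma~\ref{lem:cubes}(c) gives
\begin{equation}\label{eq:upper}
 \Phi_n(\lambda)\le\Phi_n(\lambda;nK)\le\per(K)+\lambda|\Omega\setminus K|+o(1).
\end{equation}
The functions $\Phi_n$ are concave and uniformly Lipschitz, so every subsequence has a further subsequence converging to a concave function $\Phi_\infty\le\Phi$. We show that $\Phi_\infty(\lambda)\ge\Phi(\lambda)$ at every $\lambda>0$ where $\Phi_\infty$ is differentiable. At such a point $\Phi_n'(\lambda)\to\Phi_\infty'(\lambda)$, so Lemma~\ref{lem:absorb} applies with $\alpha=1-\Phi_\infty'(\lambda)$. We pass to the subsequence that it provides.

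Fix any density $w$, and take $B_n$ and $C$ from Lemma~\ref{lem:basis}, with $B_n$ chosen independently of the sample. Let $\eps>0$, and let $U$ be the union of the dyadic cubes $Q$ of side $r$ with $e(Q)\le\eps r^{d-1}$. If $r$ is small, then $|\Omega\setminus U|\le\Phi_\infty'(\lambda)+\eps$. Put $T=B_n\cap nU$, and let $G_n(\mu)$ be the average of $\Phi_n(\mu;T)$ over $B_n$. This is a concave function of $\mu$.

Because $T$ is independent, its rank is its size. Therefore
\begin{equation}\label{eq:G0}
 G_n(0)\longrightarrow\int_Uw\ \ge\ \int_\Omega\min(w,\lambda)-\lambda\Phi_\infty'(\lambda)-\lambda\eps.
\end{equation}
On the other hand, $T$ meets few cubes, and each of them is nearly spanned by the sample:
\[ \E\,\rho(T\mid S_\lambda)\le\sum_{Q\subseteq U}\Pr(B_n\cap nQ\ne\varnothing)\;\E\,\rho(nQ\mid S_\lambda)
 \le\big(r^{-d}\cdot Cr\cdot\eps r^{d-1}+o(1)\big)n^{d-1}. \]
Thus $G_n(\lambda)\le\Phi_\infty(\lambda)+C\eps+o(1)$. For $\mu>\lambda$, we also have $G_n(\mu)\ge\Phi_\infty(\mu)-o(1)$. By concavity,
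\[ G_n(0)\le\frac{\mu G_n(\lambda)-\lambda G_n(\mu)}{\mu-\lambda}
 \le\Phi_\infty(\lambda)-\lambda\,\frac{\Phi_\infty(\mu)-\Phi_\infty(\lambda)}{\mu-\lambda}+\frac{C\eps\mu}{\mu-\lambda}+o(1). \]
Compare this with \eqref{eq:G0}, and let first $n\to\infty$, then $\eps\to0$, and then $\mu\downarrow\lambda$. The derivative terms cancel, leaving
\[ \int_\Omega\min(w,\lambda)\le\Phi_\infty(\lambda). \]
Lemma~\ref{lem:calibration} now gives $\Phi(\lambda)\le\Phi_\infty(\lambda)$. By continuity $\Phi_\infty=\Phi$, so the whole sequence $\Phi_n$ converges to $\Phi$. The variance bound in Lemma~\ref{lem:derivative} completes the proof of (a).

Now let $\lambda\ne\lambda_c$, and let $K$ attain $\Phi(\lambda)$. A minimizer exists by the Blaschke selection theorem, and it is empty exactly when $\lambda<\lambda_c$. The line $\mu\mapsto\per(K)+\mu|\Omega\setminus K|$ lies above $\Phi$ and touches it at $\lambda$, so it is the tangent there by Corollary~\ref{cor:smooth}. By \eqref{eq:upper}, the concave functions $\Phi_n$ and $\Phi_n(\,\cdot\,;nK)$ are asymptotically trapped between $\Phi$ and this tangent. Their derivatives at $\lambda$ thus both tend to $|\Omega\setminus K|$. By Lemma~\ref{lem:derivative}, the three sets
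\[ \cl(S_\lambda),\qquad nK\cap I_n,\qquad\cl(S_\lambda\cup nK) \]
all have expected size $(|K|+o(1))n^d$. The third contains the other two, so the symmetric difference of the first two has expected size $o(n^d)$. This proves (b) and the convergence in (c). Since it applies to every minimizer, the minimizer is unique.

Finally, if $\lambda>\lambda_c$, then Minkowski's inequality gives
\[ d\,|K_\lambda|^{1-1/d}|P|^{1/d}\le\per(K_\lambda)<\lambda|K_\lambda|, \]
so $|K_\lambda|\ge(d/\lambda)^d|P|$. As $|K_\lambda|=1-\Phi'(\lambda)$ is nondecreasing, we may replace $\lambda$ by $\lambda_c$ in this bound.
\end{proof}

The planar computation follows the familiar description of Cheeger sets by inner parallel bodies \cite{kawohl}.

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
For a convex body $K\subseteq\Omega$, let $K^t=\{z:z+tP\subseteq K\}$, and let $t_0$ be the largest $t$ for which $K^t$ is nonempty. For $0<t<t_0$, the derivative of $|K^t|$ is $-\per(K^t)$ \cite[Section 7.5]{schneider}. Since $K^t+tP\subseteq K$, we have $\per(K^t)\le\per(K)-2t|P|$. Integration gives
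\[ |K|-|K^t|\le t\per(K)-t^2|P|\qquad(0\le t\le t_0). \]
If $t_0\le1/\lambda$, then taking $t=t_0$ shows that $\per(K)\ge\lambda|K|$. Otherwise $\lambda>\max(a,b)$, and taking $t=1/\lambda$ shows that
\[ \per(K)-\lambda|K|\ge\frac{|P|}\lambda-\lambda|\Omega^{1/\lambda}|=\frac{|P|-(\lambda-a)(\lambda-b)}{\lambda}. \]
For $\lambda>\max(a,b)$, expanding in mixed areas shows that equality holds when $K=\Omega^{1/\lambda}+P/\lambda$. Both assertions follow.
\end{proof}

\begin{example}
The kernel of $f=x_1+x_1^{-1}+x_2+x_2^{-1}-4$ consists of the discrete harmonic functions on the square. Here $a=b=|P|=2$, so $\lambda_c=2+\sqrt2$. The body $K_\lambda$ is the square with a right triangle of leg $1/\lambda$ removed from each corner. As $\lambda\downarrow\lambda_c$, it tends to a regular octagon of area $2\sqrt2-2$. Thus $3.41n$ random values determine almost none of a large harmonic matrix, while $3.42n$ determine more than $82$ percent of it.\hfill$\lozenge$
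\end{example}

\begin{example}
Suppose that $f$ is solid and that $P$ is an axis-parallel box with sides $a_1,\dots,a_d$, as happens for generic weights on a rectangular window. Then $\per(K)$ is the sum of the areas of the coordinate projections of $K$, weighted by the $a_i$. It follows that $\per(K)\ge a(f)|K|$, with equality for $K=\Omega$. So $\lambda_c=a(f)$, and $K_\lambda=\Omega$ above the threshold. Since $\ker\sigma_f$ has dimension $(a(f)+o(1))n^{d-1}$, a random sample of $1+\eps$ times this size recovers almost the whole array, and one of $1-\eps$ times this size recovers almost none of it.\hfill$\lozenge$
\end{example}

Some hypothesis on the factors of $f$ is necessary. If $x^v-\alpha$ divides $f$, then the array with entries $\alpha^t$ on a line $\{u+tv\}$ and zeros elsewhere has zero scan. A line misses $S_\lambda$ with probability at least $e^{-\lambda}-o(1)$, so no region is ever almost filled. The Gaussian filters are of this kind, and for comparison we record their threshold for unique completion. The proof uses the two-round exposure of Lew, Nevo, Peled, and Raz \cite{lnpr}.

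\begin{proposition}
Let $d=2$ and $f=(1+x_1)^k(1+x_2)^k$ for a fixed $k\ge1$. Let $S$ contain each position independently with probability $c\log n/n$. The probability that $\cl(S)=I_n$ tends to $0$ if $c<1$ and to $1$ if $c>1$.
\end{proposition}
\begin{proof}
If $c<1$, then with high probability some row misses $S$. Let $c=1+2\eps$, so that $S$ may be taken to contain independent samples $S'$ and $S''$ with probabilities $\eps\log n/n$ and $(1+\eps)\log n/n$.

By Vandermonde's determinant, any $k+1$ exponents support a multiple of $(1+x_1)^k$ with no zero coefficient, and likewise for $x_2$. So if all but one of the entries of a $(k+1)\times(k+1)$ submatrix are determined, the last one is too.

Fix a small $\beta>0$. Since $\rho(I_n)\le2kn$, the concavity in Lemma~\ref{lem:derivative} shows that $\cl(S')$ omits $O(n^2/\log n)$ positions on average. With high probability it omits at most $\beta^2n^2$. Call a row or column \textit{good} if $\cl(S')$ omits at most $\beta n$ of its positions; all but $\beta n$ rows and $\beta n$ columns are good. Extend a good row and a good column by $k$ random further rows and columns. With probability at least $1-2k\beta-k^2\beta^2-o(1)>0$, all entries of this submatrix other than the crossing of the original pair lie in $\cl(S')$. Hence every such crossing lies in $\cl(S')$.

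A given row has fewer than $k$ points of $S''$ in good columns with probability $O\big((\log n)^kn^{-(1+\eps)(1-\beta)}\big)=o(1/n)$, and the same holds with rows and columns exchanged. With high probability, then, the submatrix rule determines every entry in a good row or a good column. One more application determines all the rest.
\end{proof}

Theorem~\ref{thm:main} leaves two matters open. It allows $o(n^d)$ exceptional positions, and we have not shown that these stay near the boundary of $nK_\lambda$. It also does not cover filters in three or more variables whose flat factors all have Newton polytopes of dimension at least two. These filters escape the obstruction from single lines, and it would be interesting to know whether they obey the same rank formula.

\begin{thebibliography}{99}

\bibitem{acc}
F.~Alter, V.~Caselles, and A.~Chambolle, {\em A characterization of convex calibrable sets in $\R^N$}, Mathematische Annalen {\bf 332} (2005), 329--366.

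\bibitem{babenko}
M.~A. Babenko, {\em On a problem posed by Maurice Nivat}, arXiv:math/0609230.

\bibitem{bcg}
A.~Bou-Rabee, W.~Cooperman, and S.~Ganguly, {\em Unique continuation on planar graphs}, Discrete Analysis (2025), Paper No.~16.

\bibitem{blms}
L.~Buhovsky, A.~Logunov, E.~Malinnikova, and M.~Sodin, {\em A discrete harmonic function bounded on a large portion of $\Z^2$ is constant}, Duke Mathematical Journal {\bf 171} (2022), 1349--1378.

\bibitem{canny-emiris}
J.~F. Canny and I.~Z. Emiris, {\em A subdivision-based algorithm for the sparse resultant}, Journal of the ACM {\bf 47} (2000), 417--451.

\bibitem{caselles-chambolle}
V.~Caselles and A.~Chambolle, {\em Anisotropic curvature-driven flow of convex sets}, Nonlinear Analysis {\bf 65} (2006), 1547--1577.

\bibitem{ccmn}
V.~Caselles, A.~Chambolle, S.~Moll, and M.~Novaga, {\em A characterization of convex calibrable sets in $\R^N$ with respect to anisotropic norms}, Annales de l'Institut Henri Poincar\'e C {\bf 25} (2008), 803--832.

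\bibitem{dillon-blur}
T.~Dillon, {\em A combinatorial interpretation of Gaussian blur}, Minnesota Journal of Undergraduate Mathematics {\bf 5} (2020).

\bibitem{dillon}
T.~Dillon, {\em An inverse problem for the collapsing sum}, arXiv:2005.08902.

\bibitem{frosini-nivat}
A.~Frosini and M.~Nivat, {\em Binary matrices under the microscope: A tomographical problem}, Theoretical Computer Science {\bf 370} (2007), 201--217.

\bibitem{gilbarg-trudinger}
D.~Gilbarg and N.~S. Trudinger, {\em Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.

\bibitem{griffiths-harris}
P.~Griffiths and J.~Harris, {\em Algebraic geometry and local differential geometry}, Annales scientifiques de l'\'Ecole Normale Sup\'erieure {\bf 12} (1979), 355--452.

\bibitem{kapranov}
M.~M. Kapranov, {\em A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map}, Mathematische Annalen {\bf 290} (1991), 277--285.

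\bibitem{kari-szabados}
J.~Kari and M.~Szabados, {\em An algebraic geometric approach to Nivat's conjecture}, arXiv:1605.05929.

\bibitem{kawohl}
B.~Kawohl and T.~Lachand-Robert, {\em Characterization of Cheeger sets for convex subsets of the plane}, Pacific Journal of Mathematics {\bf 225} (2006), 103--118.

\bibitem{korevaar}
N.~J. Korevaar, {\em Convex solutions to nonlinear elliptic and parabolic boundary value problems}, Indiana University Mathematics Journal {\bf 32} (1983), 603--614.

\bibitem{lnpr}
A.~Lew, E.~Nevo, Y.~Peled, and O.~E. Raz, {\em Sharp threshold for rigidity of random graphs}, Bulletin of the London Mathematical Society {\bf 55} (2023), 490--501.

\bibitem{linial-peled}
N.~Linial and Y.~Peled, {\em On the phase transition in random simplicial complexes}, Annals of Mathematics {\bf 184} (2016), 745--773.

\bibitem{mmu}
C.~M\'easson, A.~Montanari, and R.~Urbanke, {\em Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding}, IEEE Transactions on Information Theory {\bf 54} (2008), 5277--5307.

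\bibitem{schneider}
R.~Schneider, {\em Convex bodies: The Brunn--Minkowski theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{szemeredi}
E.~Szemer\'edi, {\em On sets of integers containing no $k$ elements in arithmetic progression}, Acta Arithmetica {\bf 27} (1975), 199--245.

\end{thebibliography}

\end{document}
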